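\documentclass[oneside,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\1}{\mathds{1}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\tn}{tn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\erfc}{erfc}

\title{Transferring ball mosaic random fields to higher curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a mosaic random field built from balls in $\R^d$ have a counterpart on the sphere $\S^d$ with the same correlation function in the great circle distance? We show that it does for all $d\geq2$. More generally, a stationary Poisson system of convex balls with finite mean coverage, in a simply connected space of constant curvature, can be reproduced in any such space of the same dimension and higher curvature, with the same finite-dimensional distributions along minimizing geodesics. The new radii come from an explicit jump process whose time is the curvature. In passing from a bounded subset of $\R^d$ to $\S^d$ the number of balls may have any distribution, if the radii are bounded and the window of the centres is large enough. As a consequence, every scale mixture of the $d$-dimensional Euclid's hat is strictly positive definite on $\S^d$, whatever its range and the parity of $d$. The transfer fails in general towards lower curvature, and for tokens of general shape.
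\end{abstract}

\noindent{\small\emph{Keywords:} Random Mosaic; Random Token Model; Covariance Function; Sphere; Constant Curvature; Euclid's Hat}

\smallskip
\noindent{\small\emph{2020 MSC:} Primary 60G60; Secondary 60D05, 42A82}

\section{Introduction}

A system of random balls cuts a space into cells, and assigning random values to the cells gives a \emph{mosaic random field}. The classical example is the random token model in $\R^d$ \cite{Lan02}, in which each ball of a Poisson system carries a random variable and the variables of all balls covering a point are added. Its correlation functions are the scale mixtures of \emph{Euclid's hat}, the normalized covariogram of a ball \cite{Gn99}. In the plane, discs of fixed diameter give the circular correlation function, and Sironvalle \cite{Si80} found a random diameter that gives the spherical one.

Schwab, Schlather, and Potthoff \cite{SSP} unified this model with the hyperplane and dead leaves models and allowed any distribution for the number of sets. They tabulated the resulting correlation functions in the plane and on the sphere. Most of the functions they obtain from half-planes reappear on the sphere, where they come from hemispheres. None of those obtained from discs reappears. They carry Sironvalle's construction over to the cylinder and the torus, which are flat, but their spherical caps lead to formulae of a different kind. This raises the question whether curvature is a real obstacle, or whether a suitable distribution of the cap radius reproduces each Euclidean ball model exactly.

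A necessary condition is that the Euclidean correlation function stays positive definite when the great circle distance is substituted. For functions supported in $[0,\pi]$ this holds if $d$ is odd \cite{NM19,FG22}. In every even dimension it fails in general, even for arbitrarily small support \cite{Ge26,HZ26}. It is known for truncated powers with support in $[0,\pi]$ \cite{BCX14,Xu18,FG22,Lu25}. Gneiting \cite{Gn13} proved it for the spherical function of any range on $\S^3$, and for completely monotone functions on all spheres. These results concern positive definiteness and do not provide random sets. Covariograms of caps have been studied in \cite{EI10,BC17}.

We show that curvature is an obstacle in one direction only. The covariogram of a ball system in constant curvature $\kappa$ is, for every $\kappa'>\kappa$, the covariogram of a unique system of convex balls in curvature $\kappa'$ (Theorem~\ref{thm:main}). This includes hyperbolic space, for whose Boolean models see \cite{HLS24}. The corresponding Poisson fields have the same finite-dimensional distributions along minimizing geodesics. Conversely, balls of a fixed radius, other than hemispheres and the whole sphere, cannot be imitated by balls in any lower curvature. For the general model of \cite{SSP}, with an arbitrary number of balls, the passage from $\R^d$ to $\S^d$ is possible whenever the observation window has radius at least $2$, and this constant is optimal in the plane (Theorem~\ref{thm:iid}).

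It follows that all scale mixtures of Euclid's hat in $\R^d$ are strictly positive definite on $\S^d$, with no restriction on the support (Theorem~\ref{thm:polya}). To our knowledge this is new already for the circular function on $\S^2$. It also extends Gneiting's criterion of complete monotonicity to a class containing $\erfc$. We give the radius distributions on $\S^2$ and $\S^3$ explicitly, among them the spherical analogue of Sironvalle's distribution. Finally we show that shape matters: in every dimension $d\geq2$ there are arbitrarily small tokens whose covariogram cannot be reproduced by any random tokens on $\S^d$.

\section{The Model}

Throughout, $d\geq2$, $\alpha=(d-1)/2$, and $v_k$ is the volume of the unit ball in $\R^k$. Let $M_\kappa$ be the complete simply connected $d$-dimensional space of constant curvature $\kappa\in\R$, so that $M_0=\R^d$ and $M_1=\S^d$. We write $d_{xy}$ for the geodesic distance and $B_r(z)$ for closed balls. Put
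\begin{align*}
\sn_\kappa s=\frac{\sin(\sqrt\kappa s)}{\sqrt\kappa},\qquad \cs_\kappa s=\cos(\sqrt\kappa s),\qquad \tn_\kappa s=\frac{\sn_\kappa s}{\cs_\kappa s},
\end{align*}
with the usual meaning for $\kappa\leq0$. Let $r_\kappa=\pi/(2\sqrt\kappa)$, the radius of a hemisphere, if $\kappa>0$, and $r_\kappa=\infty$ otherwise.

A \emph{radius measure} for $M_\kappa$ is a measure $\nu$ on $(0,\infty)$ with $\int\vol(B_r)\,\nu(dr)<\infty$ which, if $\kappa>0$, is concentrated on $(0,r_\kappa]\cup\{2r_\kappa\}$. Its \emph{covariogram} $p_\nu$ is given by
\begin{align*}
p_\nu(d_{xy})=\int\vol\bigl(B_r(x)\cap B_r(y)\bigr)\,\nu(dr)=(\vol\otimes\,\nu)\bigl\{(z,r):x,y\in B_r(z)\bigr\}.
\end{align*}
On a sphere we thus use caps up to hemispheres, and the whole sphere. No covariograms are lost in this way, because the covariogram of a larger cap exceeds that of its complement by a nonnegative constant.

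We consider two kinds of fields. For the first, take a Poisson process of balls $B_r(z)$ with intensity $\vol\otimes\,\nu$ and attach i.i.d.\ marks to them. A \emph{Poisson ball field} assigns to each point a fixed measurable function of the finite collection of marks of the balls covering it. Examples are the indicator of the Boolean model and the random token field, which adds real marks $U$. If $0<\E U^2<\infty$ and $\nu\neq0$, the token field has correlation function $p_\nu(d_{xy})/p_\nu(0)$.

The second kind is the general model of \cite{SSP}. Let $B_1,B_2,\dots$ be i.i.d.\ copies of a random closed set $B$, let $N$ be $\N_0$-valued, and let $U_{i,j}$ be i.i.d.\ real random variables, all of these independent. Given integers $g(I)\in\N$ and finite sets $\I_I\subset\N$ for the subsets $I$ of $\{1,\dots,N\}$, the field is
\begin{align}\label{eq:field}
Z(x)=\sum_{j\in\I_{I(x)}}U_{g(I(x)),j},\qquad I(x)=\{i\leq N:x\in B_i\}.
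\end{align}
The simple mosaic, random token, mixture, and dead leaves fields are special cases.

For finite $r\in(0,r_\kappa]$ and $0<s<r_\kappa$ define
\begin{align*}
w_\kappa(r,s)=\biggl(1-\frac{\tn_\kappa^2s}{\tn_\kappa^2r}\biggr)_+^{\alpha},
\end{align*}
which is read as $1$ if $r=r_\kappa$. The next lemma uses the classical description of a covariogram by chords \cite{Ma75}. For $\kappa=0$ it is the known relation between Euclid's hat and multiply monotone functions \cite{Wi56,Gn99}.

\begin{lemma}\label{lem:chord}
Let $\nu$ be a radius measure for $M_\kappa$. Set $c_\nu=\nu(\{2r_\kappa\})\vol(M_\kappa)$ if $\kappa>0$ and $c_\nu=0$ otherwise. Then
\begin{align}\label{eq:chord}
p_\nu(t)=c_\nu+2\int_{t/2}^{r_\kappa}G_\nu(s)\,ds,\qquad
G_\nu(s)=v_{d-1}\int_{r\leq r_\kappa}\sn_\kappa^{d-1}(r)\,w_\kappa(r,s)\,\nu(dr).
\end{align}
The function $G_\nu$ is continuous on $(0,r_\kappa)$, and $p_\nu$ determines $\nu$.
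\end{lemma}

\begin{proof}
Fix a complete geodesic through two points $x,y$ at distance $t$. Describe a centre $z$ by its foot point $\omega$ on the geodesic, its distance $h<r_\kappa$ from it, and a normal direction $e\in\S^{d-2}$. The volume element is $\cs_\kappa(h)\sn_\kappa^{d-2}(h)\,d\omega\,dh\,de$. Hence the centres with $h<h_0$ have volume $v_{d-1}\sn_\kappa^{d-1}h_0$ per unit length.

If $h<r\leq r_\kappa$, the ball $B_r(z)$ meets the geodesic in a segment with midpoint $\omega$ and half-length $\ell\leq r_\kappa$. By the theorem of Pythagoras in $M_\kappa$, for $0<s<r_\kappa$ we have $\ell>s$ if and only if
\begin{align*}
\sn_\kappa^2h<\sn_\kappa^2r-\cs_\kappa^2r\,\tn_\kappa^2s.
\end{align*}
So the centres with $\ell>s$ have volume $v_{d-1}\sn_\kappa^{d-1}(r)\,w_\kappa(r,s)$ per unit length. The midpoints $\omega$ for which the segment contains $x$ and $y$ have measure $(2\ell-t)_+=2\int_{t/2}^{r_\kappa}\1_{\ell>s}\,ds$. Tonelli's theorem gives \eqref{eq:chord}. This step does not use that $p_\nu(0)$ is finite.

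Let $\mu$ be the image of $v_{d-1}\sn_\kappa^{d-1}(r)\,\nu(dr)$, $r\leq r_\kappa$, under the injective map $r\mapsto c=1/\tn_\kappa^2r\in[0,\infty)$. Then
\begin{align}\label{eq:will}
G_\nu(s)=\int(1-cu)_+^\alpha\,\mu(dc),\qquad u=\tn_\kappa^2s.
\end{align}
As $G_\nu$ is nonincreasing and integrable, it is finite. Thus $\mu$ is finite on bounded sets, $G_\nu$ is continuous, and $G_\nu(s)=-p_\nu'(2s)$. If $\kappa\geq0$, then $u$ takes all positive values. If $\kappa<0$, it takes all values in $(0,1/|\kappa|)$, and the integral vanishes for $u\geq1/|\kappa|$ because $c>|\kappa|$. In either case $p_\nu$ determines $\int(y-c)_+^\alpha\,\mu(dc)$ for all $y>0$. If $\alpha$ is an integer, repeated differentiation recovers $\mu$. Otherwise we first convolve with $y_+^{-1/2}$, which raises the exponent to the integer $\alpha+1/2$. Finally $c_\nu$ is determined by \eqref{eq:chord}.
\end{proof}

We call $(x_1,\dots,x_n)$ in $M_\kappa$ and $(x_1',\dots,x_n')$ in $M_{\kappa'}$ \emph{matching transects} if each tuple lies, in this order, on a minimizing geodesic and $d_{x_ix_j}=d_{x_i'x_j'}$ for all $i,j$. The \emph{pattern} of a set $B$ on the transect $(x_1,\dots,x_n)$ is $\{i:x_i\in B\}$.

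\begin{lemma}\label{lem:pattern}
Let $\nu$ and $\nu'$ be radius measures for $M_\kappa$ and $M_{\kappa'}$ whose covariograms agree at all distances that occur in both spaces. Then on matching transects every nonempty pattern has the same measure under $\vol\otimes\,\nu$ as under $\vol\otimes\,\nu'$.
\end{lemma}

\begin{proof}
Almost every ball that contains two points of a transect contains all points between them. The only exception is a hemisphere with two antipodal points of the transect on its boundary, and these hemispheres form a null set. Hence, for $J\neq\emptyset$, the balls whose pattern contains $J$ have measure $p_\nu(d_{x_ix_j})$, where $i=\min J$ and $j=\max J$. Inclusion and exclusion gives the claim.
\end{proof}

\section{Raising the Curvature}

By \eqref{eq:chord}, our task is to write $w_\kappa(r,\cdot)$ as a mixture of the functions $w_{\kappa'}(r',\cdot)$ when $\kappa<\kappa'$. We let the curvature $\lambda$ run from $\kappa$ to $\kappa'$ and compensate the change of $w_\lambda$ by downward jumps of the radius.

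For fixed $s<r_\lambda$, the function $u=\tn_\lambda^2s$ satisfies
\begin{align}\label{eq:ode}
\frac{\partial u}{\partial\lambda}=\int_0^1\frac{(1-\xi^2)\,u^2}{1+\lambda\xi^2u}\,d\xi.
\end{align}
Indeed, for $\lambda\neq0$ differentiation gives $\lambda\,\partial_\lambda u=s\sqrt u\,(1+\lambda u)-u$, and we insert $s=\sqrt u\int_0^1(1+\lambda\xi^2u)^{-1}d\xi$. The case $\lambda=0$ follows by continuity. The denominator is positive, since it lies between $1$ and $1+\lambda u=1/\cs_\lambda^2s$.

Given $0<r<r_\kappa$, we define a jump process $(R_\lambda)$ with $R_\kappa=r$. Write $b=\tn_\lambda^2R_\lambda$. Jumps with a label $\xi\in(0,1)$ occur at rate
\begin{align}\label{eq:rate}
\frac{\alpha(1-\xi^2)\,b}{(1+\lambda\xi^2b)^2}\,d\xi\,d\lambda.
\end{align}
At such a jump the radius changes so that $b$ is replaced by the solution $\tilde b$ of
\begin{align}\label{eq:jump}
\frac1{\tilde b}+\lambda\xi^2=\frac1W\Bigl(\frac1b+\lambda\xi^2\Bigr),
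\end{align}
where $W$ is a new independent random variable with density $(\alpha+1)y^\alpha$ on $(0,1)$. Then $0<\tilde b<b$, so each jump decreases the radius.

Between jumps, $b$ increases continuously by \eqref{eq:ode}. For integers $n>\tn_\kappa^2r$ let $\zeta_n$ be the first time in $[\kappa,\kappa']$ at which $b=n$, and $\zeta_n=\infty$ if there is none. Before $\zeta_n$ the total jump rate is at most $\alpha n\cosh^4(\sqrt{|\kappa|}\,r)$. Thus the process is well defined, with finitely many jumps, up to $\zeta_n\wedge\kappa'$. Set
\begin{align*}
R'=\begin{cases}R_{\kappa'}&\text{if $\zeta_n=\infty$ for some $n$,}\\ r_{\kappa'}&\text{otherwise.}\end{cases}
\end{align*}
If $r<r_{\kappa'}$, then $b\leq\tn_{\kappa'}^2r$ throughout. So the second case, in which the ball has become a hemisphere, can occur only if $\kappa'>0$ and $r\geq r_{\kappa'}$. For $r=r_\kappa<\infty$ we put $R'=r_{\kappa'}$. In all cases $0<R'\leq r\wedge r_{\kappa'}$. We write $P_r$ and $\E_r$ to indicate the initial radius.

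\begin{lemma}\label{lem:mart}
Let $\kappa<\kappa'$ and let $r\in(0,r_\kappa]$ be finite.
\begin{itemize}
\item[(a)] For $0<s<r_{\kappa'}$ we have $\E_r\,w_{\kappa'}(R',s)=w_\kappa(r,s)$.
\item[(b)] If $r<r_\kappa$, then $P_r(R'<\delta)>0$ for every $\delta>0$.
\item[(c)] If $\kappa=0$ and $\kappa'=1$, then $\E_r\,(r/\sin R')^{d-1}\leq(1+r)^{d-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $r=r_\kappa$, both sides in (a) equal $1$, so let $r<r_\kappa$. For (a) take $u=\tn_\lambda^2s$. For (c) take $u=-\tn_{-\lambda}^2\sigma$ with $\sigma>0$, which corresponds to the imaginary value $s=i\sigma$. Both functions of $\lambda$ are bounded on $[\kappa,\kappa']$, solve \eqref{eq:ode}, and satisfy $1+\lambda\xi^2u>0$. Put
\begin{align*}
F(\lambda,\rho)=(1-u/b)_+^\alpha,\qquad b=\tn_\lambda^2\rho,
\end{align*}
and abbreviate $k=\lambda\xi^2$. We compute the generator of $(\lambda,R_\lambda)$ applied to $F$.

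The sign of $b-u$ does not depend on $\lambda$. If $b\leq u$, then $F$ is zero and remains zero after a jump. Let $u<b$. Equation \eqref{eq:ode}, for $b$ and for $u$, gives
\begin{align*}
\frac{\partial_\lambda b}{b}-\frac{\partial_\lambda u}{u}=\int_0^1\frac{(1-\xi^2)(b-u)}{(1+kb)(1+ku)}\,d\xi,
\end{align*}
and therefore
\begin{align}\label{eq:drift}
\partial_\lambda F=\alpha uF\int_0^1\frac{1-\xi^2}{(1+kb)(1+ku)}\,d\xi.
\end{align}
For a jump with label $\xi$, equation \eqref{eq:jump} yields
\begin{align*}
1-\frac u{\tilde b}=(1+ku)\Bigl(1-\frac zW\Bigr),\qquad z=\frac{u(1+kb)}{b(1+ku)},\qquad 1-z=\frac{1-u/b}{1+ku}>0.
\end{align*}
Moreover,
\begin{align*}
\E\Bigl(1-\frac zW\Bigr)_+^\alpha=(\alpha+1)\int_0^1(y-z)_+^\alpha\,dy\leq(1-z)^{\alpha+1},
\end{align*}
with equality if $z>0$, that is, if $u>0$. So the mean change of $F$ in this jump is at most
\begin{align*}
F\,\frac{1-u/b}{1+ku}-F=-uF\,\frac{1+kb}{b(1+ku)},
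\end{align*}
again with equality if $u>0$. Integrating this expression against the rate \eqref{eq:rate} gives exactly the negative of \eqref{eq:drift}. Hence the generator applied to $F$ is zero in case (a) and nonpositive in case (c).

In case (a) we have $0\leq F\leq1$, and the rates are bounded before $\zeta_n$. Dynkin's formula gives
\begin{align}\label{eq:dynkin}
\E_r\,F(\zeta_n\wedge\kappa',R_{\zeta_n\wedge\kappa'})=F(\kappa,r)=w_\kappa(r,s).
\end{align}
If some $\zeta_n$ is infinite, the integrand equals $w_{\kappa'}(R',s)$ for large $n$. Otherwise it equals $(1-u/n)_+^\alpha$, with $u$ taken at time $\zeta_n$, and tends to $1=w_{\kappa'}(r_{\kappa'},s)$. Bounded convergence proves (a).

In case (c), the process $F(\lambda,R_\lambda)$ stopped at $\zeta_n$ is a nonnegative local supermartingale; it is localized by stopping when $R_\lambda$ falls below $1/m$. Fatou's lemma, first as $m\to\infty$ and then as $n\to\infty$, gives
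\begin{align*}
\E_r\,(1+\tanh^2\sigma\cot^2R')^\alpha\leq(1+\sigma^2/r^2)^\alpha.
\end{align*}
Now $1+\tanh^2\sigma\cot^2R'\geq\tanh^2\sigma/\sin^2R'$ and $\coth^2\sigma\leq1+\sigma^{-2}$. Thus
\begin{align*}
\E_r\,(r/\sin R')^{2\alpha}\leq\bigl((r^2+\sigma^2)(1+\sigma^{-2})\bigr)^\alpha,
\end{align*}
and the choice $\sigma^2=r$ proves (c).

For (b), note that with positive probability there is a first jump before $\zeta_n\wedge\kappa'$ in which $W$ is so small that the new radius is below $\delta\wedge r_{\kappa'}$. After this jump $b$ stays bounded, and so $R'<\delta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\kappa<\kappa'$ and let $\nu$ be a radius measure for $M_\kappa$. There is a unique radius measure $\nu'$ for $M_{\kappa'}$ such that $p_{\nu'}=p_\nu$ at all distances that occur in $M_{\kappa'}$. On the radii up to $r_{\kappa'}$ it is given by
\begin{align}\label{eq:nuprime}
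\nu'(A)=\int_{r\leq r_\kappa}\E_r\biggl[\Bigl(\frac{\sn_\kappa r}{\sn_{\kappa'}R'}\Bigr)^{d-1}\1_{R'\in A}\biggr]\,\nu(dr),
\end{align}
and if $\kappa'>0$, then $\nu'(\{2r_{\kappa'}\})=p_\nu(2r_{\kappa'})/\vol(M_{\kappa'})$.

If $\nu$ charges $(0,r_\kappa)$, then $\nu'$ charges $(0,\delta)$ for every $\delta>0$. Otherwise $\nu'$ does not charge $(0,r_{\kappa'})$. In particular, the covariogram of a ball of fixed radius $r'<r_{\kappa'}$ in $M_{\kappa'}$ is not obtained from any radius measure in lower curvature.
\end{theorem}

\begin{proof}
Define $\nu'$ as stated. By Tonelli's theorem and Lemma~\ref{lem:mart}(a), for $0<s<r_{\kappa'}$,
\begin{align*}
G_{\nu'}(s)=v_{d-1}\int_{r\leq r_\kappa}\sn_\kappa^{d-1}(r)\,\E_r\,w_{\kappa'}(R',s)\,\nu(dr)=G_\nu(s).
\end{align*}
If $\kappa'\leq0$, then $c_{\nu'}=c_\nu=0$, and if $\kappa'>0$, then $c_{\nu'}=p_\nu(2r_{\kappa'})$. In both cases \eqref{eq:chord} gives $p_{\nu'}=p_\nu$. In particular $p_{\nu'}(0)<\infty$, so $\nu'$ is a radius measure. It is unique by Lemma~\ref{lem:chord}. The remaining assertions follow from \eqref{eq:nuprime}, Lemma~\ref{lem:mart}(b), and the fact that $R'=r_{\kappa'}$ when $r=r_\kappa$.
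\end{proof}

\begin{corollary}\label{cor:poisson}
Let $Z$ and $Z'$ be Poisson ball fields with the radius measures $\nu$ and $\nu'$ of Theorem~\ref{thm:main}, the same mark distribution, and the same function of the marks. Then on all matching transects
\begin{align}\label{eq:fdd}
\bigl(Z(x_1),\dots,Z(x_n)\bigr)\overset{d}{=}\bigl(Z'(x_1'),\dots,Z'(x_n')\bigr).
\end{align}
\end{corollary}

\begin{proof}
Sorted by the nonempty patterns of their balls, the marks form independent Poisson processes. Their intensities agree in the two spaces by Lemma~\ref{lem:pattern}, and both vectors are the same function of these processes.
\end{proof}

\section{Explicit Formulae for $M=\S^d$}

We turn to the ball model of \cite[Section~3]{SSP}. There $M\subseteq B_C(0)\subset\R^d$, and $B=B_{D/2}(Y)\cap M$, where the diameter $D$ takes values in $[0,a]$ and $Y$ is independent of $D$ and uniform on $B_{C+a/2}(0)$. Since $N$ is arbitrary, we need a probability distribution of caps rather than an intensity. This is the purpose of Lemma~\ref{lem:mart}(c).

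\begin{theorem}\label{thm:iid}
Let $C\geq2$. For every distribution of $D$ on $[0,a]$ there is a random radius $R$ with values in $[0,\pi/2]\cup\{\pi\}$ and the following property. Let $X$ be uniform on $\S^d$ and independent of $R$. For every choice of $N$, $U_{i,j}$, $g$, and $(\I_I)$, the fields \eqref{eq:field} built from $B_{D/2}(Y)\cap M$ and from $B_R(X)$ satisfy \eqref{eq:fdd} on all matching transects in $M$ and $\S^d$. If $a\leq\pi$, then $R\leq a/2$. For $d=2$ the constant $2$ cannot be lowered.
\end{theorem}

\begin{proof}
Write $r=D/2$ and $V=v_d(C+a/2)^d$. Let $\nu$ be the distribution of $r$, restricted to $(0,\infty)$ and divided by $V$. A ball of radius at most $a/2$ that meets $M$ has its centre in $B_{C+a/2}(0)$. Hence the probability of a nonempty pattern of $B$ is its measure under $\vol\otimes\,\nu$.

Let $\nu'$ be given by Theorem~\ref{thm:main} with $\kappa=0$ and $\kappa'=1$, and put $m=\vol(\S^d)\,\nu'$. We have
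\begin{align*}
\vol(\S^d)=dv_d\int_0^\pi\sin^{d-1}\theta\,d\theta\leq2dv_d,\qquad m(\{\pi\})=p_\nu(\pi)\leq p_\nu(0)=\frac{v_d}{V}\,\E r^d.
\end{align*}
By \eqref{eq:nuprime} and Lemma~\ref{lem:mart}(c), the total mass of $m$ is therefore at most
\begin{align*}
\frac{\E\bigl[2d(1+r)^{d-1}+r^d\bigr]}{(C+a/2)^d}\leq\frac{\E(2+r)^d}{(C+a/2)^d}\leq1.
\end{align*}
The first inequality holds because $2(1+r)^{d-1}\leq\int_r^{r+2}y^{d-1}dy$ by convexity. Let $R$ have distribution $m$, with the missing mass placed at $0$. A cap of radius $0$ almost surely misses a given transect. By Lemma~\ref{lem:pattern}, every nonempty pattern has the same probability for $B$ as for $B_R(X)$, and then so does the empty pattern. The values of \eqref{eq:field} on a transect depend on the sets only through their patterns, which proves \eqref{eq:fdd}. If $a\leq\pi$, then $p_\nu(\pi)=0$, and $R\leq a/2$ follows from $R'\leq r$.

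Now let $d=2$, $C<2$, $M=B_C(0)$, and $D=a<\min(2C,4-2C)$. Two points at distance $a$ are almost surely not both in $B$. A cap with the same pattern probabilities must thus have $R\leq a/2$. It covers a given point with probability at most $a^2/16$, whereas $B$ does so with probability $a^2/(2C+a)^2>a^2/16$. So \eqref{eq:fdd} fails already for the indicator of $B$, which is a field of the form \eqref{eq:field}.
\end{proof}

Any two points form a transect, so the two fields in Theorem~\ref{thm:iid} have the same correlation function of the respective distance, whenever it exists.

Let $H_d$ be the class of Euclidean covariograms $p_\nu$ with $p_\nu(0)=1$, that is, the scale mixtures of Euclid's hat. It can be characterized on the sphere alone.

\begin{theorem}\label{thm:polya}
Let $\varphi:[0,\infty)\to\R$ satisfy $\varphi(0)=1$ and $\lim_{t\to\infty}\varphi(t)=0$. Then $\varphi\in H_d$ if and only if, for every $a>0$, the function $\varphi(\theta/a)$, $\theta\in[0,\pi]$, is the covariogram of a radius measure for $\S^d$. In this case $\varphi(d_{xy}/a)$ is strictly positive definite on $\S^d$ for every $a>0$.
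\end{theorem}

\begin{proof}
The class $H_d$ is invariant under scaling. If $\varphi\in H_d$, Theorem~\ref{thm:main} therefore gives a radius measure $\nu'$ for $\S^d$ with covariogram $\varphi(\cdot/a)$, and $\nu'$ charges every interval $(0,\delta)$. For points $x_1,\dots,x_n\in\S^d$ with mutual distances at least $2\delta>0$ and real numbers $c_i$, not all zero,
\begin{align*}
\sum_{i,j}c_ic_j\varphi(d_{x_ix_j}/a)&=\iint\Bigl(\sum_ic_i\1_{x_i\in B_r(z)}\Bigr)^2dz\,\nu'(dr)\\
&\geq\sum_ic_i^2\int_{(0,\delta)}\vol(B_r)\,\nu'(dr)>0.
\end{align*}

For the converse, rescaling the sphere shows that for every $\kappa>0$ the restriction of $\varphi$ to $[0,2r_\kappa]$ is a covariogram for $M_\kappa$. So $\varphi$ is continuous, and continuously differentiable on $(0,\infty)$. By \eqref{eq:will} there are measures $\mu_\kappa$ on $[0,\infty)$ such that, for every $u>0$,
\begin{align*}
\int(1-cu)_+^\alpha\,\mu_\kappa(dc)=-\varphi'\Bigl(\frac{2\arctan\sqrt{\kappa u}}{\sqrt\kappa}\Bigr)\longrightarrow-\varphi'(2\sqrt u),\qquad\kappa\downarrow0.
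\end{align*}
Hence the masses of bounded sets stay bounded, and a subsequence converges vaguely to a measure $\mu$. The integrand is continuous with compact support in $c\in[0,\infty)$, so $-\varphi'(2s)=\int(1-cs^2)_+^\alpha\,\mu(dc)$. Since $\varphi$ is bounded, $\mu(\{0\})=0$. The substitution $r=c^{-1/2}$ shows that $-\varphi'(2s)=G_\nu(s)$ for a measure $\nu$ of Euclidean radii. As $\varphi$ vanishes at infinity, \eqref{eq:chord} gives $\varphi=p_\nu$.
\end{proof}

\begin{corollary}\label{cor:examples}
In each of the following cases and for every $a>0$, the function $\varphi(d_{xy}/a)$ is strictly positive definite and is the correlation function of a Poisson random token field with spherical caps.
\begin{itemize}
\item[(a)] On $\S^2$: the circular function $\varphi(t)=\frac2\pi\bigl(\arccos t-t\sqrt{1-t^2}\bigr)\1_{t\leq1}$.
\item[(b)] On $\S^2$ and $\S^3$: the spherical function $\varphi(t)=\bigl(1-\frac32t+\frac12t^3\bigr)\1_{t\leq1}$.
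\item[(c)] On $\S^d$: the truncated power $\varphi(t)=(1-t)_+^\tau$ with $\tau\geq(d+1)/2$.
\item[(d)] On every $\S^d$: any continuous $\varphi$ with $\varphi(0)=1$ and $\lim_{t\to\infty}\varphi(t)=0$ for which $u\mapsto-\varphi'(\sqrt u)$ is completely monotone on $(0,\infty)$.
\end{itemize}
\end{corollary}

\begin{proof}
These functions belong to $H_d$ by \cite{Gn99}, and we recall why. By \eqref{eq:chord} it suffices that $-\varphi'(\sqrt u)$ is a mixture of the functions $(b-u)_+^\alpha$, $b>0$. By the beta and gamma integrals, such mixtures include $(b-u)_+^\beta$ for $\beta\geq\alpha$ and $e^{-\gamma u}$ for $\gamma>0$. In (a) and (b), $-\varphi'(\sqrt u)$ is a multiple of $(1-u)_+^{1/2}$ and of $(1-u)_+$. In (c) it is a multiple of $(1-u)_+^{\tau-1}(1+\sqrt u)^{1-\tau}$. The last factor is completely monotone, so on $(0,1]$ it is a power series in $1-u$ with nonnegative coefficients. In (d) we apply Bernstein's theorem; there is no mass at $\gamma=0$ because $\varphi$ is bounded.
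\end{proof}

Case (d) covers all completely monotone $\varphi$ with the stated normalization. It also covers $\erfc(t)$ and $1-\frac2\pi\arctan t$, which are not completely monotone because their second derivatives vanish at the origin.

In low dimensions the radius measure can be computed directly, by an inversion of the type used by Wicksell \cite{Wi25}.

\begin{proposition}\label{prop:inv}
Let $\nu$ be a radius measure for $\S^d$ with covariogram $p$, and let $T(r)=\vol(\S^d)\,\nu((r,\pi/2])$ for $0<r<\pi/2$. Then
\begin{align*}
T(r)&=4\int_r^{\pi/2}\frac{2p''(2s)\cos s-p'(2s)\sin s}{\sqrt{\cos^2r-\cos^2s}}\,ds&&\text{if }d=2,\\
T(r)&=2\pi\bigl(p''(2r)\cot r-p'(2r)\bigr)&&\text{if }d=3.
\end{align*}
Here $p''$ exists almost everywhere if $d=2$ and denotes the right derivative of $p'$ if $d=3$.
\end{proposition}

\begin{proof}
Put $m=\vol(\S^d)\,\nu$. Since $\vol(\S^d)=2\pi v_{d-1}$, Lemma~\ref{lem:chord} gives
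\begin{align*}
-2\pi p'(2s)\cos^{d-1}s=\int_{(0,\pi/2]}(\cos^2s-\cos^2\rho)_+^\alpha\,m(d\rho).
\end{align*}
For $d=3$ the right derivative of the right-hand side is $-2\sin s\cos s\,T(s)$, which proves the second formula. For $d=2$ the right-hand side is locally absolutely continuous by Tonelli's theorem, and almost everywhere
\begin{align*}
2\pi\bigl(2p''(2s)\cos s-p'(2s)\sin s\bigr)=\int_{(s,\pi/2]}\frac{\sin s\cos s}{\sqrt{\cos^2s-\cos^2\rho}}\,m(d\rho).
\end{align*}
Divide by $\sqrt{\cos^2r-\cos^2s}$, integrate over $s\in(r,\pi/2)$, and use
\begin{equation*}
\int_r^\rho\frac{\sin s\cos s\,ds}{\sqrt{(\cos^2r-\cos^2s)(\cos^2s-\cos^2\rho)}}=\frac\pi2,\qquad r<\rho\leq\frac\pi2.\qedhere
\end{equation*}
\end{proof}

Table~\ref{tab} lists examples. Its second row is the spherical analogue of Sironvalle's distribution. In rows 1, 2, 3, and 6 the limit $T(0+)$ is finite, so the field consists of finitely many caps and can be simulated exactly on the whole sphere. In rows 4 and 5 there are infinitely many small caps, of which almost surely only finitely many cover a given point.

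\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{l l l}
\hline
Correlation function & Space & $T(r)$\\ \hline
1. circular, range $a$ & $\S^2$ & $\displaystyle\frac{16}{\pi a^2}\int_r^{a_*}\frac{4s\cos s+(a^2-4s^2)\sin s}{\sqrt{(a^2-4s^2)(\cos^2r-\cos^2s)}}\,ds$\\
2. spherical, range $a$ & $\S^2$ & $\displaystyle\frac{6}{a^3}\int_r^{a_*}\frac{8s\cos s+(a^2-4s^2)\sin s}{\sqrt{\cos^2r-\cos^2s}}\,ds$\\
3. spherical, range $a$ & $\S^3$ & $3\pi a^{-3}(a^2-4r^2+4r\cot r)$\\
4. $(1-d_{xy}/a)_+^2$ & $\S^3$ & $4\pi a^{-2}(a-2r+\cot r)$\\
5. $e^{-d_{xy}/a}$ & $\S^3$ & $2\pi a^{-2}(a+\cot r)\,e^{-2r/a}$\\
6. $\erfc(d_{xy}/a)$ & $\S^3$ & $4\sqrt\pi\,a^{-3}(a^2+4r\cot r)\,e^{-4r^2/a^2}$\\ \hline
\end{tabular}
\caption{Poisson random token fields with a prescribed correlation function $p$ of the great circle distance, for any $a>0$. The mean number of caps with radius in $(r,\pi/2]$ is $T(r)$, and the mean number of copies of the whole sphere is $p(\pi)$. In rows 1--4 the formula holds for $r<a_*=\min(a,\pi)/2$, and $T(r)=0$ for $a_*\leq r<\pi/2$. Restricting a field on $\S^3$ to an equator gives a field on $\S^2$ with the same correlation function.}\label{tab}
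\end{table}

\section{Ellipsoids and Clusters}

We close with tokens of other shapes. A compact set $K\subset\R^d$, placed and rotated uniformly, has the covariogram $\gamma_K(t)=\E\vol(K\cap(K+tX))$, where $X$ is uniform on $\S^{d-1}$. For an ellipsoid $K=LB_1(0)$ with an invertible matrix $L$ we have $\gamma_K(t)=|\det L|\,\E\gamma_{B_1(0)}(t\|L^{-1}X\|)$. This is a mixture of ball covariograms, so by Theorem~\ref{thm:main} it is reproduced by caps. For general $K$ there is no counterpart on the sphere, even if the spherical tokens may have any shape.

\begin{proposition}\label{prop:cluster}
Let $K\subset\R^d$ be the union of the $2d$ balls of radius $\delta$ centred at $\pm\varepsilon e_1,\dots,\pm\varepsilon e_d$. If $\varepsilon>0$ is small enough, and $\delta>0$ is small enough depending on $\varepsilon$, then there is no $\sigma$-finite measure $\Lambda$ on the closed subsets of $\S^d$ with $\Lambda\{A:x,y\in A\}=\gamma_K(d_{xy})$ for all $x,y\in\S^d$.
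\end{proposition}

\begin{proof}
Consider a symmetric matrix $(l_{ij})$ of order $d+2$ with zero diagonal and all other entries in $\{\sqrt2,2\}$. The function $\varepsilon\mapsto\det(\cos\varepsilon l_{ij})$ is analytic. It does not vanish identically, because by Kronecker's theorem $\cos\sqrt2\varepsilon$ and $\cos2\varepsilon$ can be made arbitrarily close to zero simultaneously. There are finitely many such matrices, so all these determinants are nonzero for all small $\varepsilon>0$. Fix such an $\varepsilon<1$, small enough that also
\begin{align}\label{eq:eps}
\Bigl(\frac{\sin3\varepsilon}{3\varepsilon}\Bigr)^{d-1}>\frac{d+1}{2d}.
\end{align}
Let $J$ be the closed $2\delta$-neighbourhood of $\{\sqrt2\varepsilon,2\varepsilon\}$. The Gram matrix of $d+2$ vectors in $\R^{d+1}$ is singular. Hence, for all small $\delta<\varepsilon/6$, no $d+2$ points of $\S^d$ have all their mutual distances in $J$.

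Suppose that $\Lambda$ exists. The function $\gamma_K$ vanishes outside the closed set $[0,2\delta]\cup J$. By Tonelli's theorem, for $\Lambda$-almost every $A$, almost every pair of points of $A$ has its distance in this set. The same then holds for every pair of points in the support $A^*$ of the volume measure restricted to $A$. Since $4\delta<\min J$, the relation $d_{xy}\leq2\delta$ is an equivalence relation on $A^*$, and it has at most $d+1$ classes. The Cauchy--Schwarz inequality gives
\begin{align*}
\vol(A)^2\leq(d+1)\,(\vol\otimes\vol)\{(x,y)\in A^2:d_{xy}\leq2\delta\}.
\end{align*}
Integrating with respect to $\Lambda$, we obtain
\begin{align*}
\int_0^\pi\gamma_K(t)\sin^{d-1}t\,dt\leq(d+1)\int_0^{2\delta}\gamma_K(t)\sin^{d-1}t\,dt.
\end{align*}
In $\R^d$, two independent uniform points of $K$ are within distance $2\delta$ exactly when they lie in the same ball. Therefore
\begin{align*}
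\int_0^\infty\gamma_K(t)\,t^{d-1}\,dt=2d\int_0^{2\delta}\gamma_K(t)\,t^{d-1}\,dt.
\end{align*}
As $\gamma_K$ vanishes beyond $3\varepsilon$, the last two displays contradict \eqref{eq:eps}.
\end{proof}

For odd $d$ the function $\gamma_K(d_{xy})$ in Proposition~\ref{prop:cluster} is nevertheless positive definite on $\S^d$, by \cite{NM19,FG22}. So the transfer of a token model is a strictly stronger property than the transfer of positive definiteness. We do not know whether it holds for all convex tokens, for instance for uniformly rotated rectangles.

\end{document}
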